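\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}^{\mathrm{NCC}}_{m,\mathcal{C}}}

\title{Second Moments Suffice for Few-Shot Transfer\\ under Directional Neural Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen representation supports few-shot classification when its classes vary little along the lines that join their means. Luthra, Salunkhe and Galanti (2026) made this precise by bounding the nearest-class-centroid error in terms of the \emph{directional} class-distance-normalized variance, with the optimal leading constant $4$. Their proof estimates the variance of the classification margin, which requires fourth moments of the empirical centroids. We give a shorter proof that avoids this variance. A tangent to a parabola bounds the indicator of an error by a sum of two squares, and taking expectations finishes the argument. The resulting bound implies theirs term by term, with the same leading constant and the same denominator. It has no fourth-moment correction and holds for every number of shots.
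\end{abstract}

\section{Introduction}

Features learned by self-supervised learning (SSL) can often be adapted to a new task from a few labels. The most basic method is the nearest-class-centroid (NCC) rule: average the labeled features of each class, and assign a test point to the closest average. Its error is small when each class is concentrated relative to the distances between class means~\citep{galanti2022}, as happens under neural collapse in supervised training~\citep{papyan2020}.

SSL features are usually not concentrated in this sense. \citet{luthra2025} therefore introduced a \emph{directional} version of the class-distance-normalized variance (CDNV), which counts only the spread along the line through two class means. The main theorem of \citet{luthra2026directional} shows that a pair of classes contributes at most four times its directional CDNV to the $m$-shot error, up to explicit corrections of order $1/m$.

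When the class means are known, such a bound is immediate from Chebyshev's inequality. The work comes from estimating the means. The margin then contains the squared norms of the estimation errors, so its variance involves fourth moments and several correlated terms. This leads to our question:
\begin{tcolorbox}[colback=blue!5!white, colframe=blue!10!black, arc=1pt]
\centering
\textbf{\em Can the directional few-shot bound be proved, with all of its constants, without estimating the variance of the margin?}
\end{tcolorbox}

It can, because the two squared norms have known signs. The one from the competing class can only increase the margin, so we discard it. The one from the true class can be made to enter the bound linearly, so we need only its mean. The random terms that remain are uncorrelated.

\subsection{Contributions}
\begin{itemize}[leftmargin=1.25em]
\item \textbf{A short proof of the directional few-shot bound.} We derive the main theorem of \citet{luthra2026directional}, stated here as Thm.~\ref{thm:source}, by taking the expectation of one pointwise inequality. The proof (App.~\ref{app:proofs}) uses only independence, the inequality $|a^\top b|\le\|a\|\|b\|$, and a union bound.

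\item \textbf{A stronger statement from the same argument.} The finite-shot correction reduces to $\frac4m(V_{ij}+V_{ij}^2)$, where $V_{ij}$ is the classical CDNV (Thm.~\ref{thm:main}). This holds for all $m\ge1$ and for features whose fourth moment is infinite.
\end{itemize}

\section{Related Work}\label{sec:related}

{\bf Moment bounds for centroid classifiers.\enspace}
\citet{cao2020} apply the one-sided Chebyshev inequality to the NCC margin for Gaussian classes with a common covariance. \citet{hou2022} remove these distributional assumptions, and their bound contains the variance of the squared feature norm, a fourth-moment quantity. \citet{sorscher2022} split the same margin into signal, bias and noise terms to predict few-shot accuracy. These analyses all proceed through the mean and variance of the whole margin.

{\bf Neural collapse and few-shot transfer.\enspace}
\citet{galanti2022,galanti2023} bound the NCC error by a multiple of the classical CDNV. \citet{luthra2025} obtain a bound led by the directional CDNV, with a leading constant larger than $4$ and a correction of order $m^{-1/2}$. These results already control centroid estimation through second moments alone, but they do not reach the constant $4$ with a correction of order $1/m$. More recently, \citet{luthra2026tasks} gave a bound with no fourth moments that holds for all $m\ge1$. It concerns balanced binary tasks with centered and whitened features, whereas Thm.~\ref{thm:source} allows arbitrary class covariances.

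The closest work is \citet{luthra2026directional}, which contains the only earlier proof of Thm.~\ref{thm:source} that we know of. We keep its reduction to pairs of classes, its expansion of the margin, and its observation that the decision-axis term is uncorrelated with the rest. Shifting a random variable before squaring it is also an old idea: it is the textbook proof of the inequality of \citet{cantelli1928}. Our contribution is to leave the squared centroid errors outside that square, in a way that preserves both the constant and the denominator of the theorem.

\section{Problem Setup}\label{sec:setting}

We use the setting and notation of \citet{luthra2026directional}. A feature map $f:\mathcal X\to\R^d$ is fixed, and each class $c\in\mathcal C=\{1,\dots,C'\}$ has a distribution $D_c$ on $\mathcal X$. Under $D_c$, the feature $f(x)$ has mean $\mu_c$, covariance $\Sigma_c$ and total variance $v_c:=\EE\|f(x)-\mu_c\|^2$. All norms are Euclidean. So that the quantities below are defined, the variances are finite and the means are distinct.

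{\bf The downstream classifier.\enspace}
The learner sees $m$ samples $x_{c,1},\dots,x_{c,m}\sim D_c$ from each class, all independent, and forms the centroids $\widehat\mu_c:=\frac1m\sum_{s=1}^m f(x_{c,s})$. The NCC rule is $\widehat y(z):=\arg\min_c\|z-\widehat\mu_c\|$, with ties broken in any way. Let $z_i:=f(x_i)$, where $x_i\sim D_i$ is a test point independent of these samples. The $m$-shot error and the pairwise margin are
\[
\err(f):=\frac1{C'}\sum_{i=1}^{C'}\Pr\big(\widehat y(z_i)\ne i\big),
\qquad
\Delta_{i\to j}:=\|z_i-\widehat\mu_j\|^2-\|z_i-\widehat\mu_i\|^2,
\]
where probabilities are over both the labeled samples and the test point.

{\bf Geometric quantities.\enspace}
For $i\ne j$, put $d_{ij}:=\|\mu_j-\mu_i\|$ and $u_{ij}:=(\mu_j-\mu_i)/d_{ij}$. The directional CDNV, the CDNV and the variance imbalance are, respectively,
\[
\tilde V_{ij}:=\frac{u_{ij}^\top\Sigma_iu_{ij}}{d_{ij}^2},
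\qquad
V_{ij}:=\frac{v_i+v_j}{d_{ij}^2},
\qquad
\alpha_{ij}:=\frac{v_j-v_i}{m\,d_{ij}^2}.
\]
\citet{luthra2026directional} have the standing assumption that the expected margin $d_{ij}^2(1+\alpha_{ij})$ is positive. We do not impose it, and we read a fraction with denominator $(1+\alpha_{ij})^2=0$ as $+\infty$.

\section{Theoretical Analysis}

\subsection{Background}

Let $M_{4,c}:=\EE_{x\sim D_c}\|f(x)-\mu_c\|^4$ and $\Theta_{ij}:=(M_{4,i}+M_{4,j})/d_{ij}^4$. The result that we reprove is the following.

\begin{theorem}[{\citealp[Thm.~4.1]{luthra2026directional}}]\label{thm:source}
With
\[
E^1_{ij}:=\frac4m\Big(V_{ij}^2+\frac14V_{ij}\Big),\qquad
E^2_{ij}:=\frac{V_{ij}}m,\qquad
E^3_{ij}:=\frac{\Theta_{ij}+2(m-1)V_{ij}^2}{m^3},
\]
one has, for all $C'\ge2$ and $m\ge10$,
\[
\err(f)~\le~\frac1{C'}\sum_{i=1}^{C'}\sum_{j\ne i}
\frac{4\tilde V_{ij}+\Big(\sqrt{E^1_{ij}}+\sqrt{E^2_{ij}}+\sqrt{E^3_{ij}}\Big)^2}{(1+\alpha_{ij})^2}.
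\]
\end{theorem}

{\bf The original argument.\enspace}
The original proof applies Chebyshev's inequality to $\Delta_{i\to j}$. It writes the random part of the margin as a decision-axis term plus three finite-shot terms, which are correlated in general. It then (i)~computes the variances of these three terms, using a fourth-moment formula for $\Var(\|\widehat\mu_c-\mu_c\|^2)$; (ii)~bounds them by trace inequalities; and (iii)~combines them by a Cauchy--Schwarz inequality with three free weights, which are then optimized. Step~(iii) can be shortened to the triangle inequality in $L^2$. The fourth moments, however, are inherent in this route, since $\Var(\Delta_{i\to j})$ is infinite whenever $\Theta_{ij}$ is.

\subsection{Results}

It turns out to be easier to prove a stronger bound.

\begin{restatable}{theorem}{mainbound}\label{thm:main}
For all $C'\ge2$ and $m\ge1$,
\[
\err(f)~\le~\frac1{C'}\sum_{i=1}^{C'}\sum_{j\ne i}
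\frac{4\tilde V_{ij}+\frac4m\big(V_{ij}+V_{ij}^2\big)}{(1+\alpha_{ij})^2}.
\]
\end{restatable}

The proof is in App.~\ref{app:proofs}. It replaces Chebyshev's inequality by the pointwise bound~\eqref{eq:pointwise}. After that, steps (i)--(iii) are not needed: there is no fourth-moment formula, no matrix computation, no correlated sum and no parameter to optimize.

{\bf Comparison with Thm.~\ref{thm:source}.\enspace}
The leading terms and the denominators of the two bounds agree. Our correction equals $E^1_{ij}+3E^2_{ij}$, which is never larger than the correction in Thm.~\ref{thm:source}. For light-tailed features the numerical gain is modest. For features with finite variance and infinite fourth moment, Thm.~\ref{thm:source} gives no information, while Thm.~\ref{thm:main} is unaffected.

{\bf The leading constant.\enspace}
\citet[App.~D]{luthra2026directional} show that, with known centroids, the worst-case pairwise error is Cantelli's bound $4\tilde V_{ij}/(1+4\tilde V_{ij})$, so the coefficient of $\tilde V_{ij}$ cannot be lowered. App.~\ref{app:cantelli} notes that a different shift in our proof gives a finite-shot bound that converges to exactly this value.

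\section*{Impact Statement}

This paper simplifies and strengthens a known error bound. It involves no new data, models or experiments, and we foresee no direct societal consequences.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

Fix $i\ne j$, and write $z,u,\Delta,\tilde V,V,\alpha$ for $z_i,u_{ij},\Delta_{i\to j},\tilde V_{ij},V_{ij},\alpha_{ij}$.

\begin{proposition}[Pairwise NCC error]\label{prop:pair}
For every $m\ge1$,
\[
(1+\alpha)^2\Pr(\Delta\le0)~\le~4\tilde V+\tfrac4m\big(V+V^2\big).
\]
\end{proposition}

\begin{proof}
If $1+\alpha\le0$, then $(1+\alpha)^2\le\alpha^2\le V^2/m^2$ and the claim is trivial, so let $1+\alpha>0$. The claim is invariant under translating and rescaling $f$, so take $\mu_i=0$ and $d_{ij}=1$. Then $\mu_j=u$, $V=v_i+v_j$ and $\alpha=(v_j-v_i)/m$. Put $\delta_c:=\widehat\mu_c-\mu_c$. The vectors $z,\delta_i,\delta_j$ are independent and have mean zero, with $\EE\|z\|^2=v_i$ and $\EE\|\delta_c\|^2=v_c/m$.

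\paragraph{A pointwise bound.}
Expanding $\Delta=\|z-u-\delta_j\|^2-\|z-\delta_i\|^2$ gives
\[
\Delta=1-L+\|\delta_j\|^2-\|\delta_i\|^2,
\qquad
L:=2\big(u^\top z-u^\top\delta_j+z^\top(\delta_j-\delta_i)\big).
\]
Thus $\Delta\le0$ implies $1-L\le\|\delta_i\|^2$. A parabola lies above its tangents, so we always have $(1+\alpha)^2\le(L+\alpha)^2+2(1+\alpha)(1-L)$; the difference of the two sides is $(1-L)^2$. Hence
\begin{equation}\label{eq:pointwise}
(1+\alpha)^2\,\ind\{\Delta\le0\}~\le~(L+\alpha)^2+2(1+\alpha)\|\delta_i\|^2,
\end{equation}
where for $\Delta>0$ we use only that the right side is nonnegative.

\paragraph{Taking expectations.}
By Cauchy--Schwarz and independence, the three terms of $L/2$ satisfy
\[
\EE(u^\top z)^2=\tilde V,\qquad
\EE(u^\top\delta_j)^2\le\frac{v_j}m,\qquad
\EE\big(z^\top(\delta_j-\delta_i)\big)^2\le\EE\|z\|^2\,\EE\|\delta_j-\delta_i\|^2=\frac{v_iV}m.
\]
They have mean zero and are uncorrelated: given $z$, the first is fixed and the other two have mean zero; given $(\delta_i,\delta_j)$, the second is fixed and the third has mean zero. So \eqref{eq:pointwise} gives
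\begin{align}
(1+\alpha)^2\Pr(\Delta\le0)
~&\le~4\tilde V+\frac{4v_j+4v_iV}m+\alpha^2+2(1+\alpha)\frac{v_i}m\label{eq:expect}\\
~&=~4\tilde V+\frac{2v_i+4v_j}m+\frac{(4v_i+\alpha)V}m,\notag
\end{align}
where the equality uses $\alpha+2v_i/m=V/m$. Since $\alpha\le v_j$, both $2v_i+4v_j$ and $4v_i+\alpha$ are at most $4V$.
\end{proof}

\mainbound*

\begin{proof}[Proof of Thm.~\ref{thm:main}]
If $\widehat y(z_i)\ne i$, then $\Delta_{i\to j}\le0$ for some $j\ne i$. Hence $\Pr(\widehat y(z_i)\ne i)\le\sum_{j\ne i}\Pr(\Delta_{i\to j}\le0)$. Apply Prop.~\ref{prop:pair} to each term and average over $i$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:source}]
Since $E^1_{ij}\ge E^2_{ij}$ and $E^3_{ij}\ge0$,
\[
\Big(\sqrt{E^1_{ij}}+\sqrt{E^2_{ij}}+\sqrt{E^3_{ij}}\Big)^2
~\ge~E^1_{ij}+2\sqrt{E^1_{ij}E^2_{ij}}+E^2_{ij}
~\ge~E^1_{ij}+3E^2_{ij}
~=~\tfrac4m\big(V_{ij}+V_{ij}^2\big).
\]
The claim now follows from Thm.~\ref{thm:main}.
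\end{proof}

\section{Connection to Cantelli's inequality}\label{app:cantelli}

This section is not needed for the theorems above. Keep the normalization $d_{ij}=1$, and put
\[
\sigma^2:=4\tilde V+\frac{4v_j+4v_iV}{m},\qquad b:=\frac{v_i}{m}.
\]
The derivation of \eqref{eq:pointwise} and of the inequality in \eqref{eq:expect} used no property of $\alpha$ other than $1+\alpha>0$. Therefore, for every real $t>-1$,
\[
\Pr(\Delta\le0)~\le~\frac{\sigma^2+t^2+2(1+t)b}{(1+t)^2}
~=~1-\frac{2(1-b)}{1+t}+\frac{1+\sigma^2}{(1+t)^2}.
\]
The denominator in Thm.~\ref{thm:source} corresponds to $t=\alpha$. The choice $t=0$ gives
\[
\Pr(\Delta\le0)~\le~\sigma^2+2b~\le~4\tilde V+\tfrac4m\big(V+V^2\big),
\]
so any of the denominators in Thm.~\ref{thm:main} may be replaced by $1$. If $b<1$, the choice $1+t=(1+\sigma^2)/(1-b)$ gives
\[
\Pr(\Delta\le0)~\le~1-\frac{(1-b)^2}{1+\sigma^2}.
\]
As $m\to\infty$, the right side tends to $4\tilde V/(1+4\tilde V)$, which is Cantelli's bound for known centroids.

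\end{document}
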